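\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[algo2e,vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One-Class Detection with Optimal Lifelong Guarantees\\ Against All Smooth Outlier Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a single-pass detector that never sees an outlier can match the Type II error of a supervised detector that knows the outlier distribution.
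We show that it can, on every stream of normal data and simultaneously for all outlier distributions of bounded density.
For any class of acceptance regions of VC dimension $d$, our procedure RADAR raises $O((d/\eps)\log(1/\eps))$ false alarms in total, and at every step its acceptance region lies, up to measure $\eps$, inside \emph{each} region of the class that contains the data.
The guarantee extends to regions that miss part of the data and needs no bound on the Littlestone dimension.
It gives a lifelong detector with false alarm rate $\lambda$ that adapts to arbitrary changes within $O(d\log(1/\eps)/(\lambda\eps))$ steps.
We prove that this is optimal even for batch learning from i.i.d.\ data, so non-stationarity and streaming together cost only a constant factor.
We also give a polynomial-time SGD-based variant for kernel halfspaces of fixed margin, and a one-pass enclosure of a point stream, with polynomially many stored points, whose volume is within $1+\eps$ of the minimum enclosing ball.
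\end{abstract}

\section{Introduction}

We consider outlier detection on a data stream that is read once and whose distribution may change at any time, as when a small device monitors its own network traffic.
The detector learns from normal data only.
It should raise false alarms at a rate of at most $\lambda$ (the Type I error) and, subject to this, accept as few outliers as possible (the Type II error).

\citet{suk25} recently gave guarantees for this problem through SONAR, a streaming variant of the One-Class SVM (OCSVM) of \citet{scholkopf01}.
They bound the Type I error on stationary phases and use the margin of the learned hyperplane as a proxy for the Type II error.
They leave two questions open: how to bound the Type II error directly under models of the outliers, and how much labeled outliers would help.

The obstacle is that margin, like volume, describes the size of an acceptance region and not its position.
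Two regions of equal size may fit the normal data equally well, while one accepts all of the outliers and the other accepts none.
A supervised detector uses labeled outliers to choose between them.
A one-class detector has to commit first, after which an attacker can choose the outliers.

We show that a one-class detector can compete with all such choices at once.
Suppose only that outliers have density at most $1/\sigma$ with respect to a reference measure, and let $\A$ be a class of acceptance regions of VC dimension $d$.
We construct a deterministic detector with false alarm rate $\lambda$ on \emph{every} stream, whose acceptance region $\widehat R_t$ satisfies, at \emph{every} step $t$ and for \emph{every} such outlier distribution $Q$,
\begin{equation}\label{eq:intro}
Q(\widehat R_t)\le\inf_{A\in\A}\Big\{Q(A)+\frac{O(1)}{\sigma}\Big(\eps+\frac{\widehat\alpha_t(A)}{\lambda}\Big)\Big\}.
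\end{equation}
Here $\widehat\alpha_t(A)$ is the false alarm rate of $A$ on the last $\Theta(d\log(1/\eps)/(\lambda\eps))$ points.
So if some rule in $\A$ separates the recent normal data from the outliers, then labeled outliers could lower our Type II error by at most $O(\eps/\sigma)$.

\subsection{Contributions}

\begin{enumerate}[(a)]
\item We introduce RADAR (\textbf{R}eference-\textbf{A}nchored \textbf{D}etection from \textbf{A}larm \textbf{R}ecords). On any stream it raises $O((d/\eps)\log(1/\eps))$ alarms, stores only the alarmed points, and competes in Type II error with every region of a VC class (Theorem~\ref{thm:main}). This contrasts with ordinary online classification, where even thresholds admit no finite mistake bound.
\item We prove matching lower bounds, including the logarithm, on the number of alarms and on the adaptation time. They hold for i.i.d.\ data (Theorem~\ref{thm:lower}).
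\item We show that RADAR can be made to accept every point it has ever seen. Hence the lower bounds for streaming minimum enclosing balls, which force an exponential loss in volume, do not apply to outlier detection (Theorem~\ref{thm:monotone} and Corollary~\ref{cor:meb}).
\item RADAR is not computationally efficient. For kernel halfspaces we give a variant based on SGD for a strongly convex objective, with polynomial running time for every fixed margin (Theorem~\ref{thm:kernel} and Corollary~\ref{cor:margin}).
\item Finally, we derive the lifelong guarantee \eqref{eq:intro}, together with a version that adapts to all time scales without changepoint detection (Theorem~\ref{thm:lifelong} and Corollary~\ref{cor:scales}).
\end{enumerate}

\section{Related Works}

\paragraph*{Type II Error without Outlier Data.}
The usual approach fixes one reference measure and minimizes the measure of the acceptance region \citep{steinwart05,scott06,gao25}.
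This controls the Type II error for a single outlier distribution.
\citet{srinivas25} studies this objective for intervals on arbitrary sequences, and \citet{elyaniv10} study minimax games against a constrained adversary.
Work on transfer in the Neyman--Pearson framework \citep{kalan24} relies on labeled outliers.

\paragraph*{Learning from Positive Examples.}
The closest result to ours is due to \citet{lee26}.
They learn any VC class from i.i.d.\ positive examples and samples of a reference measure, when the test distribution is smooth and some member of the class is consistent with the data.
They also show that the output must lie outside the class, and give an efficient algorithm based on polynomial approximation.
\citet{goldwasser20} obtain related batch guarantees for classification with abstention.
We remove the i.i.d.\ and consistency assumptions, work in one pass, and find the optimal rate.

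\paragraph*{Online Learning.}
Mistake bounds on arbitrary sequences are governed by the Littlestone dimension \citep{littlestone88}.
The VC dimension suffices for low regret when the whole stream is smooth \citep{haghtalab24}.
In our setting the training stream is unrestricted, and only the unseen outliers are smooth.
Our proof builds on three earlier ideas.
\citet{goel23} measure a version space by its behavior on a fresh sample from a known distribution.
\citet{chase24} weight each expert exponentially in the number of unobserved mistakes that the learner has made if that expert is correct.
\citet{haussler95} bounds the weighted edge density of the one-inclusion graph.

\paragraph*{Streaming Enclosing Balls.}
OCSVM is closely tied to the minimum enclosing ball (MEB) problem.
In $\mathbb R^D$, a one-pass algorithm with $\mathrm{poly}(D)$ memory loses a factor $(1+\sqrt2)/2-o(1)$ in the radius \citep{agarwal15}.
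The sharp constant for memory independent of the stream length is $2/\sqrt e$ \citep{giliberti26}.
These results concern algorithms that output a ball or its radius.

\section{Setup and Background on Type II Error}

\subsection{Preliminaries}

Let $X_1,X_2,\ldots$ be any sequence of normal points in a domain $\X$.
At step $t$ the detector chooses an acceptance region $R_t\subseteq\X$ using $X_1,\ldots,X_{t-1}$, and raises an \emph{alarm} if $X_t\notin R_t$.
Its Type II error against an outlier distribution $Q$ is $Q(R_t)$.
The user supplies a reference probability measure $\mu$, such as the uniform measure on $\X$, and a benchmark class $\A$ of acceptance regions, such as halfspaces in a feature space.

\begin{assumption}\label{ass:vc}
The class $\A$ contains $\X$ and has VC dimension at most $d$, where $d\ge1$.
The measure $\mu$ has no atoms, and singletons and members of $\A$ are measurable.
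For each $y\in\{0,1\}^N$, the set of tuples in $\X^N$ on which $\A$ realizes the labeling $y$ is measurable.
\end{assumption}

The last condition holds for countable classes and for semialgebraic families.
Atoms are treated in Appendix~\ref{app:atoms}.

\begin{defn}[Smoothness and Leak]
A distribution $Q$ is \textbf{$\sigma$-smooth} if it has density at most $1/\sigma$ with respect to $\mu$.
The \textbf{leak} of a region $R$ out of a region $A$ is $\mu(R\setminus A)$.
\end{defn}

Every $\sigma$-smooth $Q$, including one chosen with knowledge of $R$, satisfies
\begin{equation}\label{eq:leak}
Q(R)\le Q(A)+\mu(R\setminus A)/\sigma .
\end{equation}
We therefore aim to bound the leak out of all $A\in\A$ that fit the data.
Some restriction on $Q$ is needed.
To compete with halfspaces against point masses, a detector would have to stay inside the convex hull of its data, and so it would reject every new point of a sphere.

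\subsection{Why Margin Does Not Control Type II Error}

Let $\X$ be the unit circle with uniform $\mu$.
The feature map $x\mapsto(x,1)/\sqrt2$ satisfies the margin assumption of \citet{suk25}.
Let the normal data be uniform on $\{(1,0),(-1,0)\}$, and let $Q_\pm$ be the $1/3$-smooth uniform distributions on the arcs $\{\pm x_2\ge1/2\}$.
Against $Q_\pm$, the halfplane $\{\pm x_2\le1/4\}$ makes no errors of either type.
On the other hand, a halfplane $R$ with Type I error below $1/2$ contains the origin, and hence at least one point of each antipodal pair.
Thus $Q_+(R)+Q_-(R)\ge1$.
Whatever its margin, a hyperplane in this feature space misses half of the outliers from one of two distributions that are both easy to detect.

\section{A Detector That Competes with Every Region of a VC Class}\label{sec:main}

RADAR gives each $A\in\A$ a weight.
The weight grows exponentially in the leak out of $A$, and it halves whenever an alarmed point falls outside $A$.
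Points that are excluded by little weight can be accepted safely, and an alarm at any other point lowers the total weight.

For an infinite class the total weight has no obvious meaning.
A finite cover of $\A$ in $L_1(\mu)$ does not help, because the stream may lie in a $\mu$-null set.
We instead sum over the labelings that $\A$ induces on a random reference sample.

\subsection{The RADAR Procedure}

\paragraph*{Parameters.}
Fix an accuracy $\eps\in(0,1/2]$ and a volume floor $v\in(0,1]$.
The case $v=1$ suffices for \eqref{eq:intro}.
Let $\nu\ge(100/(\eps v))^2$, with equality unless stated otherwise, and set
\begin{equation}\label{eq:params}
L=\log_2\Big(1+\frac1v\Big),\quad n=d\nu,\quad H=d\ln\big(e(1+\nu)\big),\quad \beta=\frac{48H}{\eps},\quad \theta=\frac{H}{\beta L},\quad M=8\beta L .
\end{equation}

\paragraph*{Weights.}
The state consists of the multiset $S$ of alarmed points and a list $\mathcal C$ of \emph{pieces} $(C,\kappa)$.
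The sets $C$ are disjoint and satisfy $\mu(C)\le\kappa$.
Their union is denoted by $G$.
For a finite sequence $U=(u_1,\ldots,u_N)$ and $y\in\{0,1\}^N$, write $A\sim y$ if $y_i=\mathbf 1\{u_i\notin A\}$ for all $i$.
Define
\begin{equation}\label{eq:weight}
\omega_U(y)=\max_{A\in\A:\,A\sim y}2^{-|S\setminus A|}\prod_{(C,\kappa)\in\mathcal C}\Big(1+\min\Big\{1,\frac1{n\kappa}\sum_{i:\,u_i\in C}y_i\Big\}\Big),\qquad Z(U)=\sum_y\omega_U(y),
\end{equation}
where an empty maximum is $0$ and $|S\setminus A|$ counts multiplicity.
Let $Z^x(U)$ be the same sum after $x$ is added to $S$, and let $U+x$ be $U$ with $x$ appended.

From now on, $U$ consists of a $\mathrm{Poisson}(n)$ number of independent points from $\mu$.
It is only a variable of integration, so the detector is deterministic.
The \emph{score} and the \emph{ambiguity} of $x\in\X$ are
\begin{equation}\label{eq:score}
s(x)=\E\Big[1-\frac{Z^x(U)}{Z(U)}\Big],\qquad
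a(x)=\E\Big[\frac{\sum_y\min\{\omega_{U+x}(y,0),\,\omega_{U+x}(y,1)\}}{Z(U+x)}\Big].
\end{equation}
The score is the share of weight that an alarm at $x$ would remove.
The ambiguity is large when the labels of $U$ leave the label of $x$ undetermined.
An alarm at an ambiguous point may teach us nothing, so RADAR accepts these points.
The VC dimension ensures that they have small measure.

\begin{algorithm2e}[ht]
\caption{\textbf{R}eference-\textbf{A}nchored \textbf{D}etection from \textbf{A}larm \textbf{R}ecords (RADAR)}\label{alg:radar}
\textbf{Input}: $\A$, $\mu$, and the parameters \eqref{eq:params}.\\
Start with empty $S$ and $\mathcal C$, and set $R\leftarrow\textsc{Grow}()$.\\
\For{$t=1,2,\ldots$}{
Use $R_t:=R$. If $X_t\notin R_t$, raise an alarm, add $X_t$ to $S$, and set $R\leftarrow\textsc{Grow}()$.
}
\textbf{Procedure} \textsc{Grow}():\\
\While{true}{
Compute $s$ and $a$ for the current state, and let $\kappa\leftarrow(\mu(G)+v)/\beta$.\\
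$E\leftarrow\{x\notin G: s(x)\le\theta,\ a(x)\le\theta\}$ and $B\leftarrow\{x: a(x)>\theta\}$.\\
If $\mu(E)>\kappa$, append $(C,\kappa)$ to $\mathcal C$ for some $C\subset E$ with $\mu(C)=\kappa$.\\
Otherwise, append $(E,\kappa)$ to $\mathcal C$ and \textbf{return} $G\cup B$, where $G$ now includes $E$.
}
\end{algorithm2e}

The subset $C$ exists because $\mu$ has no atoms, and we choose it by a fixed rule.
The whole state can then be recomputed from the ordered list of alarmed points.
Let $S_t$ be the multiset of points alarmed before step $t$.
All proofs are in Appendix~\ref{app:proofs}.

\begin{thm}[Few Alarms and Small Leak on Every Stream]\label{thm:main}
Under Assumption~\ref{ass:vc}, on every stream RADAR raises at most
\[
M=O\Big(\frac{dL}{\eps}\log\frac1{\eps v}\Big)
\]
alarms in total. For every $t$ and every $A\in\A$ such that $\eta:=\eps+32L\,|S_t\setminus A|/M$ is at most $1$,
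\begin{equation}\label{eq:main}
\mu(R_t\setminus A)\le\eta\cdot(\mu(A)+v).
\end{equation}
In particular, for $v=1$ we have $M=O((d/\eps)\log(1/\eps))$ and, for all $t$, all $A\in\A$ and all $\sigma$-smooth $Q$,
\begin{equation}\label{eq:absolute}
\mu(R_t\setminus A)\le2\eps+\frac{64\,|S_t\setminus A|}{M},\qquad
Q(R_t)\le Q(A)+\frac1\sigma\Big(2\eps+\frac{64\,|S_t\setminus A|}{M}\Big).
\end{equation}
\end{thm}

In high dimension the normal data may occupy a tiny fraction of $\X$.
A small $v$ then makes the leak small \emph{relative to} $\mu(A)$, at a cost polylogarithmic in $1/v$.
This covers outliers that are as concentrated as the benchmark region itself.

\paragraph*{Comparing with the $\eps$-Net Theorem.}
Take $v=1$ and feed RADAR rejected points until $R_t=\X$.
By \eqref{eq:absolute}, every $A\supseteq S_t$ then has $\mu(A^c)\le2\eps$.
So Theorem~\ref{thm:main} implies the existence of $\eps$-nets of the optimal size \citep{hw87,kpw92}.
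It says in addition that an adversary may choose the points, and that at every stage they form a net for the part of $\X$ accepted so far.

\subsection{Matching Lower Bounds}

Consider a possibly randomized procedure that maps i.i.d.\ points from $P$ to a region $R$.
Call it \emph{$\eps$-tight} if $\E\mu(R\setminus A)\le\eps$ for every $P$ and every $A\in\A$ with $P(A)=1$.

\begin{thm}[Lower Bounds for I.I.D.\ Data]\label{thm:lower}
Let $d\ge6$, $\eps\le1/64$ and $\lambda\le1/16$, and let $\mu$ be uniform on $[0,1]$.
There are a finite class $\A$ satisfying Assumption~\ref{ass:vc} and an integer $m=\Theta((d/\eps)\log(1/\eps))$ with the following properties.
\begin{enumerate}[(i)]
\item A streaming detector that is $\eps$-tight at every step raises at least $m/64$ alarms in expectation on some i.i.d.\ stream.
\item An $\eps$-tight batch procedure with $\E P(R^c)\le\lambda$ for all $P$ needs at least $m/(128\lambda)$ samples. If its output is determined by $b$ stored bits and its random seed, then $b\ge m/40$.
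\end{enumerate}
\end{thm}

The term $\widehat\alpha_t(A)/\lambda$ in \eqref{eq:intro} is also unavoidable, even when $P$ is known.
Split $[0,1)$ into cells of length $\sigma$, let $\A$ contain their complements, and let $P=(1-2\lambda)\delta_1+2\lambda\mu$, where $\delta_1$ is a point mass at $1$.
Type I error at most $\lambda$ forces $\mu(R)\ge1/2$, so $R$ accepts half of some cell.
The complement $A$ of that cell has $P(A^c)=2\lambda\sigma$ and $\mu(R\setminus A)\ge P(A^c)/(4\lambda)$.

\subsection{Accepting the Entire Past}

A point that is accepted and discarded could be rejected later.
A larger $\nu$ lets us prevent this.

\begin{thm}[No Forgetting]\label{thm:monotone}
Under Assumption~\ref{ass:vc}, run RADAR with $\nu=d^2(100/(\eps v))^6$.
It stores at most $M=O((dL/\eps)\log(d/(\eps v)))$ points.
The regions $R_t^+:=S_t\cup R_1\cup\cdots\cup R_t$ are determined by the stored points, increase with $t$, contain $X_1,\ldots,X_{t-1}$, and satisfy \eqref{eq:main}.
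\end{thm}

\begin{cor}[One-Pass Enclosure of Nearly Optimal Volume]\label{cor:meb}
Consider a stream in $[0,1]^D$ whose MEB has radius at least $1/\Delta$, for a known $\Delta\ge2$.
A deterministic one-pass algorithm that stores $O(D^3\eps^{-1}\log^2(D\Delta/\eps))$ points determines a set that contains the whole stream and has volume at most $1+2\eps$ times that of the MEB.
\end{cor}

A one-pass algorithm with $\mathrm{poly}(D)$ memory that outputs a ball loses a factor $1.2^D$ in volume for large $D$ \citep{agarwal15}.
That loss is therefore due to the shape of the output.
Theorem~\ref{thm:monotone} applies in the same way to ellipsoids, simplices and unions of $k$ balls.

\section{An Efficient Variant for Kernel Halfspaces}\label{sec:kernel}

We now return to the benchmark class of OCSVM.
Here $\mu$ may have atoms, and we only need to sample from it.
We use the margin assumption of \citet{suk25}.

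\begin{assumption}\label{ass:feature}
The feature map $\phi$ is measurable, takes values in the unit ball of a separable Hilbert space, and satisfies $\ip{u}{\phi(x)}\ge1/2$ for some unit vector $u$ and all $x\in\X$.
\end{assumption}

Fix an integer $M\ge56$.
Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(r)=\min\{1,\max\{r,0\}\}$.
The detector keeps the sum $z=\sum_{x\in S}\phi(x)$ and approximately minimizes the $1$-strongly convex objective
\begin{equation}\label{eq:objective}
F_z(w)=\frac12\|w\|^2-\ip{w}{z}+\frac M8\,\E_{Y\sim\mu}\big[\psi(\ip{w}{\phi(Y)})\big].
\end{equation}
Reference samples act as a second class, as in \citet{steinwart05}.
The analysis is an approachability argument in the style of \citet{blackwell56}.

\begin{algorithm2e}[ht]
\caption{Kernel RADAR}\label{alg:kernel}
\textbf{Input}: alarm budget $M$, number of SGD steps $I$. Start with $z=w=0$.\\
\For{$t=1,2,\ldots$}{
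Use $R_t:=\{x:\ip{w}{\phi(x)}\ge2\}$.\\
\If{$X_t\notin R_t$}{
Raise an alarm, set $z\leftarrow z+\phi(X_t)$, and then set $w\leftarrow z$.\\
For $i=1,\ldots,I-1$, draw $Y\sim\mu$ and set $w\leftarrow w-\frac1i\big(w-z+\frac M8\psi'(\ip{w}{\phi(Y)})\phi(Y)\big)$.
}
}
\end{algorithm2e}

\begin{thm}[Guarantee for Kernel RADAR]\label{thm:kernel}
Under Assumption~\ref{ass:feature}, let $\delta\in(0,1)$ and $I=\lceil c_0M^2\log(M/\delta)\rceil$ for a large universal constant $c_0$.
On any stream, even an adaptive one, the following holds with probability at least $1-\delta$.
Algorithm~\ref{alg:kernel} raises at most $M$ alarms, and for all $t$ and all nonnegative functions of the form $f=\ip{g}{\phi(\cdot)}$,
\begin{equation}\label{eq:kernel}
\int_{R_t}f\,d\mu\le\frac8M\sum_{x\in S_t}f(x)+\frac{22\|g\|}{\sqrt M}.
\end{equation}
\end{thm}

Let $K$ be a kernel with $K(x,x)=1$ and a measurable feature map $\varphi$ into a separable Hilbert space, such as a Gaussian kernel.
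Write $A_{h,r}=\{x:\ip{h}{\varphi(x)}\ge r\}$ for $\|h\|=1$ and $r\in\mathbb R$.
To compete with these regions we use the composed kernel of \citet{sss11}.

\begin{cor}[Competing with All Kernel Halfspaces]\label{cor:margin}
Let $\eps,\gamma\in(0,1/2]$.
Run Algorithm~\ref{alg:kernel} with the kernel $1/(2-K)$ and a suitable $M=\eps^{-O(1/\gamma)}$.
With probability at least $1-\delta$ it raises at most $M$ alarms, and for all $t,h,r$,
\[
\mu(R_t\setminus A_{h,r-\gamma})\le\eps+16\,|S_t\setminus A_{h,r}|/M .
\]
\end{cor}

In particular, if a two-class SVM with kernel $K$ could separate the stream from the support of a $\sigma$-smooth $Q$ with gap $\gamma$, then $Q(R_t)\le\eps/\sigma$ at every step.

\paragraph*{Time and Space Complexity.}
With $p$ explicit features, Algorithm~\ref{alg:kernel} uses $O(p)$ memory and $O(p)$ time to classify a point, as SONAR does.
Each of its at most $M$ updates takes $O(pI)$ time.
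In kernel form, $w$ is a combination of at most $M+I$ points, and an update takes $O((M+I)I)$ kernel evaluations.
For fixed $\gamma$, these counts are polynomial in $1/\eps$ and do not depend on the dimension or on the length of the stream.

\section{Lifelong Guarantees under Non-Stationarity}\label{sec:lifelong}

After a change, the detector should compete with regions that fit only the recent data.
Since Theorem~\ref{thm:main} holds for every stream, there is no need to locate the change.

Fix $\lambda\in(0,1)$ and split time into blocks of length $W=\lceil8M/\lambda\rceil$, with $M$ as in \eqref{eq:params}.
Run a fresh copy of RADAR on each block, and let $R_t$ be its region.
\emph{Lifelong RADAR} accepts
\[
\widehat R_t:=R_t\cup\overline R,\qquad \overline R:=\{x: x\in R_s\text{ for at least half of the steps $s$ of the previous block}\},
\]
with $\overline R=\emptyset$ in the first block.
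The copy is updated whenever $X_t\notin R_t$.
The detector retains at most $2M$ points and their positions within the blocks.
Let $k_{t,m}(A)$ be the number of steps $s$ with $t-m\le s<t$ and $X_s\notin A$, and let $\widehat\alpha_t(A)=k_{t,2W}(A)/(2W)$.

\begin{thm}[Lifelong Type I and II Errors]\label{thm:lifelong}
Under Assumption~\ref{ass:vc}, Lifelong RADAR satisfies the following.
\begin{enumerate}[(i)]
\item On every stream, any $\ell$ consecutive steps contain at most $\lambda\ell+2M$ alarms.
\item On every stream, $\mu(\widehat R_t\setminus A)\le3\eta\,(\mu(A)+v)$ for all $t$ and all $A\in\A$ with $\eta:=\eps+576L\,\widehat\alpha_t(A)/\lambda\le1$. For $v=1$ this gives \eqref{eq:intro}.
\item Suppose the stream is random, and let $P_s$ be the law of $X_s$ given the past. For each block, with probability at least $1-e^{-M}$ the following holds. If a distribution $P$ satisfies $P\le\Lambda P_s$ for all steps $s$ of the block, then $P(\widehat R_t^{\,c})\le\Lambda\lambda$ at every step $t$ of the next block.
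\end{enumerate}
\end{thm}

Part (iii) with $\Lambda=1$ gives Type I error at most $\lambda$ at each step of a stationary phase after its first $2W$ steps.
For $\Lambda>1$ it is a transfer guarantee.
The stream may also contain unlabeled outliers: if they make up a fraction $\pi$ of the window, they add at most $\pi$ to $\widehat\alpha_t(A)$.

\paragraph*{Comparing with Known Guarantees.}
For $v=1$ we have $W=O(d\log(1/\eps)/(\lambda\eps))$.
By Theorem~\ref{thm:lower}(ii), no procedure adapts faster by more than a constant factor, even if it is told the changepoints and stores all the data.
The changepoint-based procedure of \citet{suk25} controls the margin, with no dependence on $d$, on the second half of each long stationary phase in which it does not restart.
Part (ii) controls the Type II error itself, at every step and without stationary phases.
In the i.i.d.\ consistent case, \citet{lee26} use $\widetilde O(d/(\sigma\lambda)^2)$ samples to reach error $\lambda$.
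Taking $\eps$ of order $\sigma\lambda$, we use $\widetilde O(d/(\sigma\lambda^2))$ normal points, although we assume that $\mu$ is known where they only sample it.

Intersecting acceptance regions can only reduce each leak.
So detectors for different time scales can be combined without choosing among them.

\begin{cor}[Adapting to All Time Scales]\label{cor:scales}
Under Assumption~\ref{ass:vc}, there is a deterministic detector, tuned only by $\lambda$, that on every stream raises at most $\lambda t$ alarms in the first $t$ steps, for all $t$, and satisfies
\[
\mu(R_t\setminus A)\le O\Big(\frac{(d+k_{t,m}(A))\log^3(2m)}{\lambda m}\Big)\qquad\text{for all }1\le m<t\text{ and }A\in\A .
\]
\end{cor}

For example, suppose that $X_t\in A_t\in\A$ for $t\le T$, where $A_t$ is constant on each of $J$ unknown segments.
Summing the bound over each segment shows that, for any $\sigma$-smooth $Q_1,\ldots,Q_T$,
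\[
\sum_{t\le T}\big(Q_t(R_t)-Q_t(A_t)\big)_+=O\big(Jd\log^4(2T)/(\lambda\sigma)\big).
\]
Changes of distribution inside a segment cost nothing.

\section{Conclusion/Discussion}

Against smooth outliers, a one-class detector can match every supervised rule in a VC class whose false alarm rate is well below $\lambda$.
This holds on arbitrary streams and at the rate that is optimal for i.i.d.\ batch learning.

The optimal rate is information-theoretic: evaluating \eqref{eq:score} directly takes time exponential in $d$, and our memory bounds for RADAR count only the points kept between steps.
Kernel RADAR is efficient for fixed $\gamma$, but its dependence on $\eps$ is worse.
It remains open which classes admit efficient detectors with the optimal rate, and whether the factor $\log d$ in Theorem~\ref{thm:monotone} and the extra logarithms in Corollary~\ref{cor:scales} are necessary.

\appendix

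\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of the Alarm and Leak Bounds for RADAR (Theorem~\ref{thm:main})}\label{app:main}

The argument holds for every $\nu\ge(100/(\eps v))^2$.
Note that $L\le1/v$, that $\beta\ge1$, and that $H\le d\sqrt\nu$ because $\nu\ge10^4$.
Every piece has $\kappa\ge v/\beta$, so
\begin{equation}\label{eq:nkappa}
n\kappa\ge\frac{d\nu\eps v}{48H}\ge\frac{\sqrt\nu\,\eps v}{48}\ge1 .
\end{equation}
By Assumption~\ref{ass:vc}, Fubini's theorem and induction on the number of pieces, all functions and sets in the algorithm are measurable.
We track the potential
\[
\Psi:=\E\ln Z(U),
\]
which is a deterministic function of the state.

\paragraph*{Initial Potential.}
For the empty state, $Z(U)$ counts the labelings of $U$ by $\A$.
The Sauer--Shelah lemma gives $Z(U)\le(e(1+|U|/d))^d$.
By Jensen's inequality, initially $\Psi\le d\ln(e(1+n/d))=H$.

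\paragraph*{Ambiguous Points Have Small Measure.}
In any state, Lemmas~\ref{lem:mecke} and~\ref{lem:edges} give
\[
n\int a\,d\mu=\E\Big[\frac1{Z(U)}\sum_{\{y,y'\}}\min\{\omega_U(y),\omega_U(y')\}\Big]\le d,
\]
where the sum is over unordered pairs that differ in exactly one coordinate.
By Markov's inequality, every set $B$ computed by the algorithm satisfies
\begin{equation}\label{eq:B}
\mu(B)\le\frac d{n\theta}=\frac{48L}{\nu\eps}\le\frac{\eps v}4 .
\end{equation}

\paragraph*{Appending a Piece Raises the Potential Slowly.}
Fix $x\notin G$, a sequence $U$ and a labeling $y$ of $U$.
Write $\omega_b=\omega_{U+x}(y,b)$ for $b\in\{0,1\}$.
Since $x$ lies in no piece, the product in \eqref{eq:weight} is the same for $y$, $(y,0)$ and $(y,1)$.
Hence $y$ contributes $\max\{\omega_0,\omega_1\}$ to $Z(U)$, contributes $\max\{\omega_0,\omega_1/2\}$ to $Z^x(U)$, and contributes $\omega_0+\omega_1$ to $Z(U+x)$.
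We have
\[
\omega_1\le2\big(\max\{\omega_0,\omega_1\}-\max\{\omega_0,\omega_1/2\}\big)+\min\{\omega_0,\omega_1\}.
\]
Indeed, the right side is $\omega_1$ if $\omega_0\ge\omega_1$, is $2\omega_1-\omega_0$ if $\omega_1/2\le\omega_0<\omega_1$, and is $\omega_1+\omega_0$ otherwise.
Sum over $y$, divide by $Z(U+x)\ge Z(U)$, and take expectations.
This gives
\begin{equation}\label{eq:q}
q(x):=\E\Big[\frac{\sum_y\omega_{U+x}(y,1)}{Z(U+x)}\Big]\le2s(x)+a(x)\qquad\text{for }x\notin G .
\end{equation}
In particular $q\le3\theta$ on $E$.

Now append a piece $(C,\kappa)$ with $C\subseteq E$.
Each weight $\omega_U(y)$ is multiplied by at most $1+(n\kappa)^{-1}\sum_{i:u_i\in C}y_i$.
Using $\ln(1+r)\le r$ and then Lemma~\ref{lem:mecke}, the potential rises by at most
\begin{equation}\label{eq:rise}
\frac1{n\kappa}\,\E\sum_{i:\,u_i\in C}\frac{\sum_yy_i\,\omega_U(y)}{Z(U)}=\frac1\kappa\int_Cq\,d\mu\le3\theta\,\frac{\mu(C)}\kappa .
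\end{equation}

Let $(C_j,\kappa_j)$ be the pieces in order, and let $g_j=v+\sum_{i<j}\mu(C_i)$, so that $\kappa_j=g_j/\beta$ and $\mu(C_j)\le g_j$.
Since $r\le\log_2(1+r)$ on $[0,1]$,
\begin{equation}\label{eq:clock}
\sum_j\frac{\mu(C_j)}{\kappa_j}=\beta\sum_j\frac{\mu(C_j)}{g_j}\le\beta\sum_j\log_2\frac{g_{j+1}}{g_j}\le\beta L .
\end{equation}
Each pass through \textsc{Grow} that does not return adds $1$ to this sum, so every call terminates.
By \eqref{eq:rise} and \eqref{eq:clock}, all pieces together raise $\Psi$ by at most $3\theta\beta L=3H$.

\paragraph*{Each Alarm Lowers the Potential.}
Suppose $x=X_t\notin R_t$, and consider the last pass of the latest call to \textsc{Grow}.
The point $x$ lies in none of $G$, $E$ and $B$, so its score in that pass exceeds $\theta$.
Appending $(E,\kappa)$ then multiplies the contributions of each $y$ to $Z(U)$ and $Z^x(U)$ by a common factor in $[1,2]$.
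Thus $Z(U)-Z^x(U)$, a sum of nonnegative terms, does not decrease, and $Z(U)$ at most doubles.
So the score of $x$ at the time of the alarm exceeds $\theta/2$.
Adding $x$ to $S$ changes the potential by
\[
\E\ln\frac{Z^x(U)}{Z(U)}\le-\E\Big[1-\frac{Z^x(U)}{Z(U)}\Big]\le-\frac\theta2 .
\]
Altogether, at all times,
\begin{equation}\label{eq:upper}
\Psi\le4H-\theta|S|/2 .
\end{equation}

\paragraph*{A Large Leak Forces a Large Potential.}
Fix the state and any $A\in\A$.
Let $Y_j$ be the number of points of $U$ in $C_j\setminus A$, divided by $n\kappa_j$.
Keeping only the labeling induced by $A$,
\[
\log_2Z(U)\ge-|S\setminus A|+\sum_j\log_2(1+\min\{1,Y_j\})\ge-|S\setminus A|+\sum_j\big(Y_j-Y_j^2/4\big),
\]
because $\log_2(1+\min\{1,r\})\ge\min\{1,r\}\ge r-r^2/4$ for $r\ge0$.
The variable $n\kappa_jY_j$ is Poisson with mean $n\mu(C_j\setminus A)$.
So $m_j:=\E Y_j=\mu(C_j\setminus A)/\kappa_j\le1$, and $\E Y_j^2=m_j^2+m_j/(n\kappa_j)\le2m_j$ by \eqref{eq:nkappa}.
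Since $\kappa_j\le(\mu(G)+v)/\beta$, we obtain
\begin{equation}\label{eq:lower}
\frac\Psi{\ln2}\ge-|S\setminus A|+\frac12\sum_jm_j\ge-|S\setminus A|+\frac{\beta\,\mu(G\setminus A)}{2(\mu(G)+v)} .
\end{equation}

\paragraph*{Combining the Bounds.}
Taking $A=\X$ in \eqref{eq:lower} gives $\Psi\ge0$.
Then \eqref{eq:upper} gives $|S|\le8H/\theta=M$.
For the default $\nu$ we have $H=O(d\log(1/(\eps v)))$, so $M=384HL/\eps$ has the stated order.

For general $A$, combine \eqref{eq:upper} and \eqref{eq:lower}, and use $8/\ln2<12$:
\begin{equation}\label{eq:G}
\mu(G\setminus A)\le\frac{12H+2|S\setminus A|}{\beta}\,(\mu(G)+v)=\Big(\frac\eps4+\frac{16L|S\setminus A|}M\Big)(\mu(G)+v).
\end{equation}
By \eqref{eq:B}, $R_t$ is the union of $G$ and a set of measure at most $\eps v/4$. Therefore
\begin{equation}\label{eq:final}
\mu(R_t\setminus A)\le\frac\eta2\,(\mu(R_t)+v)\le\frac\eta2\,\big(\mu(R_t\setminus A)+\mu(A)+v\big).
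\end{equation}
For $\eta\le1$ this rearranges to \eqref{eq:main}.
If $v=1$ then $L=1$ and $\mu(A)+v\le2$, so the leak is at most $2\eta$.
This is trivially true for $\eta>1$ as well.
Together with \eqref{eq:leak}, it proves \eqref{eq:absolute}. \hfill\qedsymbol

\subsection{Proof of the Lower Bounds (Theorem~\ref{thm:lower})}\label{app:lower}

Take $m$, $k$ and $\mathcal F$ from Lemma~\ref{lem:family}.
Split $[0,1)$ into $2m$ equal cells, indexed by $(i,b)\in[m]\times\{0,1\}$, and view each member of $\mathcal F$ as a union of cells.
Let $\A$ consist of $[0,1]$ and the complements of these unions.
Every region of $\A$ contains the point $1$.

For $\zeta\in\{0,1\}^m$ and $\rho\in(0,1]$, let $P_\zeta$ put mass $1-\rho$ at the point $1$ and spread mass $\rho$ uniformly over the cells $(i,\zeta_i)$.
Draw $\zeta$ uniformly, and let $R$ be the output of an $\eps$-tight procedure on $T$ samples from $P_\zeta$.
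Let $r(i,b)$ be the fraction of cell $(i,b)$ that $R$ rejects, and set
\[
r_{\rm in}=\E\frac1m\sum_ir(i,\zeta_i),\qquad r_{\rm out}=\E\frac1m\sum_ir(i,1-\zeta_i).
\]

Fix $\zeta$.
Every set of $m/2$ cells contains a member of $\mathcal F$.
So we can greedily pack disjoint members into the $m$ cells $(i,1-\zeta_i)$ until they cover at least half of them.
Each packed member has $P_\zeta$-mass zero and $\mu$-measure $k/(2m)\ge2\eps$.
By tightness, at least half of it is rejected in expectation.
Hence $r_{\rm out}\ge1/4$.

The event that no sample falls in either cell of pair $i$ has probability at least $1-\rho T/m$.
Given this event, $\zeta_i$ is uniform and independent of $R$, so $r(i,\zeta_i)$ and $r(i,1-\zeta_i)$ have the same conditional mean.
It follows that
\begin{equation}\label{eq:inout}
r_{\rm in}\ge\frac14-\frac{\rho T}m,\qquad\text{while}\qquad\E P_\zeta(R^c)\ge\rho\,r_{\rm in}.
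\end{equation}

For (i), take $\rho=1$.
Each step $t$ with $t-1\le m/8$ raises an alarm with probability at least $1/8$.
The expected number of alarms is thus at least $m/64$ on average over $\zeta$, and so for some $\zeta$.

For (ii), take $\rho=16\lambda$.
The Type I bound gives $r_{\rm in}\le1/16$, so \eqref{eq:inout} gives $T\ge3m/(256\lambda)\ge m/(128\lambda)$.
Moreover,
\[
\frac3{16}\le r_{\rm out}-r_{\rm in}=\E\frac1m\sum_i(2\zeta_i-1)\big(r(i,0)-r(i,1)\big).
\]
Given the seed, the vector $(r(i,0)-r(i,1))_i\in[-1,1]^m$ takes at most $2^b$ values.
The maximal inequality for sub-Gaussian variables bounds the right side by $\sqrt{2b\ln2/m}$.
Hence $b\ge m/40$. \hfill\qedsymbol

\subsection{Proof of the No-Forgetting Property (Theorem~\ref{thm:monotone} and Corollary~\ref{cor:meb})}

The bound $|S|\le M$ was proved in Appendix~\ref{app:main}, and now $H=O(d\log(d/(\eps v)))$.
Each $X_s$ with $s<t$ lies in $R_s$ or in $S_t$, and hence in $R_t^+$.
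The sets $G$ increase, so $R_t^+$ is the union of the current $G$, the null set $S_t$, and at most $M+1\le2M$ sets $B$.
By \eqref{eq:B}, the latter have total measure at most
\[
2M\cdot\frac{48L}{\nu\eps}=\frac{36864\,HL^2}{\nu\eps^2}\le\frac{36864\,d}{\sqrt\nu\,(\eps v)^2}\le\frac{\eps v}4,
\]
since $\sqrt\nu=10^6d/(\eps v)^3$.
So \eqref{eq:G} implies \eqref{eq:final}, and hence \eqref{eq:main}, with $R_t^+$ in place of $R_t$.

For the corollary, let $\mu$ be Lebesgue measure on $[0,1]^D$ and let $\A$ consist of the intersections of balls with the cube, so that we may take $d=D+1$.
Let $v$ be the volume of a ball of radius $1/\Delta$.
Then $v\le1$ and $\log(1/v)=O(D\log(D\Delta))$, which gives the number of stored points.
If the MEB has volume $V\ge v$, then \eqref{eq:main} with $\eta=\eps$ bounds the volume of the final region $R_t^+$ by $V+\eps(V+v)\le(1+2\eps)V$. \hfill\qedsymbol

\subsection{Proof of the Guarantee for Kernel RADAR (Theorem~\ref{thm:kernel})}

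Let $w_z$ minimize $F_z$, and let $\Gamma(z)=-F_z(w_z)$.
The optimality condition for \eqref{eq:objective} is
\begin{equation}\label{eq:foc}
\frac M8\,\E_{Y\sim\mu}\big[\psi'(\ip{w_z}{\phi(Y)})\,\phi(Y)\big]=z-w_z .
\end{equation}

\paragraph*{Accuracy of SGD.}
The minimizer and, by induction, all SGD iterates lie in the ball of radius $M/8$ around $z$.
The stochastic gradients are unbiased and have norm at most $M/4$ on this ball.
By Lemma~\ref{lem:sgd} and the choice of $I$, each run of SGD ends with $\|w-w_z\|\le1$ with probability at least $1-\delta/M$, given the past.
We work on the event that this holds for each of the first $M$ runs that take place.
Initially $w=w_0=0$ and $\Gamma(0)=0$.

\paragraph*{Growth of $\Gamma$.}
At any of the first $M+1$ alarms, the point $x=X_t$ has $\ip{w}{\phi(x)}<2$, and so $\ip{w_z}{\phi(x)}<3$.
By strong convexity, every $w'$ satisfies
\[
F_{z+\phi(x)}(w')\ge-\Gamma(z)+\tfrac12\|w'-w_z\|^2-\ip{w'-w_z}{\phi(x)}-\ip{w_z}{\phi(x)}\ge-\Gamma(z)-\tfrac72 .
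\]
Thus $\Gamma(z)\le\frac72|S|$ as long as $|S|\le M+1$.
Strong convexity also gives $\frac12\|w_z\|^2\le F_z(0)-F_z(w_z)=\Gamma(z)$, so $\|w_z\|\le\sqrt{7|S|}$.

\paragraph*{Alarms and Leak.}
Taking the inner product of \eqref{eq:foc} with the vector $u$ of Assumption~\ref{ass:feature} gives
\[
\frac{|S|}2\le\ip{u}{z}\le\frac M8+\sqrt{7|S|}\le\frac M8+\frac{|S|}4+7 .
\]
So $|S|\le M/2+28\le M$, and an $(M+1)$-st alarm cannot occur.
Next, on $R_t$ we have $\ip{w_z}{\phi(x)}\ge1$, where $\psi'$ equals $1$.
Since $f\ge0$ and $\psi'\ge0$, the inner product of \eqref{eq:foc} with $g$ gives
\[
\frac M8\int_{R_t}f\,d\mu\le\sum_{x\in S_t}f(x)+\|g\|\sqrt{7M}.
\]
As $8\sqrt7<22$, this proves \eqref{eq:kernel}. \hfill\qedsymbol

\subsection{Proof of the Guarantee for Kernel Halfspaces (Corollary~\ref{cor:margin})}

The kernel $1/(2-K)=\sum_{j\ge0}2^{-j-1}K^j$ has the unit-norm feature map $\phi=(2^{-(j+1)/2}\varphi^{\otimes j})_{j\ge0}$.
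Its coordinate $j=0$ equals $1/\sqrt2$, so Assumption~\ref{ass:feature} holds.
Given $h$ and $r$, take the polynomial $p(\xi)=\sum_{j\le k}c_j\xi^j$ of Lemma~\ref{lem:poly}.
Then $f(x):=p(\ip{h}{\varphi(x)})$ equals $\ip{g}{\phi(x)}$ for $g=(2^{(j+1)/2}c_jh^{\otimes j})_{j\le k}$, and
\[
\|g\|^2\le2^{k+1}\sum_jc_j^2\le2\cdot12^k .
\]
We have $0\le f\le1$ everywhere, $f\le\eps/32$ on $A_{h,r}$, and $f\ge1/2$ outside $A_{h,r-\gamma}$.
By \eqref{eq:kernel} and $|S_t|\le M$,
\[
\mu(R_t\setminus A_{h,r-\gamma})\le2\int_{R_t}f\,d\mu\le\frac{16\,|S_t\setminus A_{h,r}|}M+\frac\eps2+\frac{44\|g\|}{\sqrt M}.
\]
The last term is at most $\eps/2$ for $M=\lceil2\cdot12^k(88/\eps)^2\rceil=\eps^{-O(1/\gamma)}$. \hfill\qedsymbol

\subsection{Proof of the Lifelong Guarantees (Theorem~\ref{thm:lifelong})}

(i) Every alarm is an alarm of the current copy, so each block has at most $M$.
Any $\ell$ consecutive steps meet at most $\ell/W+2$ blocks, and $M/W\le\lambda$.

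(ii) The previous block and the elapsed part of the current one lie within the last $2W$ steps.
Also $W\le9M/\lambda$.
So for $s=t$, and for each step $s$ of the previous block, the copy running at step $s$ has
\[
32L\,|S_s\setminus A|/M\le64LW\widehat\alpha_t(A)/M\le576L\,\widehat\alpha_t(A)/\lambda .
\]
Theorem~\ref{thm:main} gives $\mu(R_s\setminus A)\le\eta(\mu(A)+v)$ for all these $s$.
Since $\mathbf 1_{\overline R}\le(2/W)\sum_s\mathbf 1_{R_s}$, with the sum over the previous block, the leak of $\overline R$ is at most twice this bound.
Adding the two leaks proves the claim.
For $v=1$ the leak is at most $6\eta$ for every $A$, and \eqref{eq:leak} gives \eqref{eq:intro}.

(iii) For $s$ in the block, let $\chi_s=\mathbf 1\{X_s\notin R_s\}$ and $p_s=P_s(R_s^c)$.
Given the past, $e^{-\chi_s}$ has mean $1-(1-1/e)p_s\le e^{-p_s/2}$.
Hence $\E\exp\sum_s(p_s/2-\chi_s)\le1$.
Since $\sum_s\chi_s\le M$ always, Markov's inequality gives $\sum_sp_s\le4M$ with probability at least $1-e^{-M}$.
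A point outside $\overline R$ lies outside more than $W/2$ of the regions $R_s$.
So on this event, for $t$ in the next block,
\[
P(\widehat R_t^{\,c})\le\frac2W\sum_sP(R_s^c)\le\frac{2\Lambda}W\sum_sp_s\le\frac{8\Lambda M}W\le\Lambda\lambda .
\]
This completes the proof. \hfill\qedsymbol

\subsection{Proof of Adaptation to All Time Scales (Corollary~\ref{cor:scales})}

For $j\ge1$, let $M_j=\Theta(dj2^j)$ be the value of $M$ in \eqref{eq:params} for $\eps=2^{-j}$ and $v=1$.
Let $W_j=\lceil j(j+1)M_j/\lambda\rceil=\Theta(dj^32^j/\lambda)$.
Level $j$ accepts everything during the first $W_j$ steps, and afterwards runs a fresh copy of RADAR on each block of $W_j$ steps.
The detector accepts the intersection of the regions of all levels, of which finitely many are active at any time.

In the first $t$ steps, level $j$ starts at most $t/W_j$ copies.
The number of alarms is therefore at most $\sum_jM_jt/W_j\le\sum_j\lambda t/(j(j+1))=\lambda t$.

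Fix $1\le m<t$.
If $m<W_1$, the claimed bound exceeds $1$ for a large enough constant.
Otherwise, let $j$ be the largest index with $W_j\le m$.
Level $j$ is active at step $t$, and its current copy has seen only points among the last $m$.
By \eqref{eq:absolute}, the leak out of $A$ is at most $2^{1-j}+64k_{t,m}(A)/M_j$.
Since $m<W_{j+1}$, we have $2^{-j}=O(dj^3/(\lambda m))$ and $1/M_j=O(j^2/(\lambda m))$.
Finally, $j\le\log_2m$. \hfill\qedsymbol

\subsection{Reference Measures with Atoms}\label{app:atoms}

If $\mu$ has atoms, run RADAR on $\X\times[0,1]$ with the product of $\mu$ and Lebesgue measure, and with the regions $A\times[0,1]$.
Accept $x$ if almost every point of the fiber $\{x\}\times[0,1]$ is accepted.
When $X_t$ is rejected, feed RADAR a rejected point of its fiber.
Alarms correspond one to one, and each leak in $\X$ is at most the leak in the product.
So Theorem~\ref{thm:main} holds for every $\mu$.

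\section{Auxiliary Lemmas for Proofs}\label{app:aux}

\begin{lemma}[Mecke's Formula]\label{lem:mecke}
Let $\Phi(x,U)\ge0$ be measurable and invariant under reordering $U$.
Let $U_{-i}$ be $U$ without its $i$-th point.
Then $\E\sum_i\Phi(u_i,U_{-i})=n\int\E\,\Phi(x,U)\,d\mu(x)$.
\end{lemma}

\begin{proof}
Condition on $|U|=N$, and use symmetry and the identity $N\,\mathbb P(|U|=N)=n\,\mathbb P(|U|=N-1)$.
\end{proof}

\begin{lemma}[\citealp{haussler95}]\label{lem:edges}
Let $\omega:\{0,1\}^N\to[0,\infty)$ have support of VC dimension at most $d$.
Then the sum of $\min\{\omega(y),\omega(y')\}$ over the edges $\{y,y'\}$ of the cube is at most $d\sum_y\omega(y)$.
\end{lemma}

\begin{proof}
A set $V\subseteq\{0,1\}^N$ of VC dimension at most $d$ spans at most $d|V|$ edges \citep{hlw94}.
Apply this to $V=\{y:\omega(y)>r\}$ and integrate over $r>0$.
\end{proof}

The next lemma is a version of the random construction of \citet{kpw92}.

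\begin{lemma}\label{lem:family}
Let $d\ge6$ and $\eps\le1/64$.
There are an even integer $m=\Theta((d/\eps)\log(1/\eps))$, an integer $k\ge4\eps m$, and a family $\mathcal F$ of $k$-subsets of $[2m]$ such that every set of size $m/2$ contains a member of $\mathcal F$, and $\mathcal F\cup\{\emptyset\}$ has VC dimension at most $d$.
\end{lemma}

\begin{proof}
Let $g=\lfloor1/(8\eps)\rfloor\ge8$, $j=\lfloor d/2\rfloor\ge3$ and $k=\lfloor(j-2)\log_2(4g)/5\rfloor\ge1$.
Set $m=2gk$ and $N=2m$.
Then $m$ has the stated order and $k/m=1/(2g)\ge4\eps$.
Draw $F=N8^k$ independent uniform $k$-subsets of $[N]$.

Since $k\le N/8$, a draw lies inside a given set of size $N/4$ with probability at least $8^{-k}$.
So the probability that some such set contains no draw is at most $2^Ne^{-N}<1/2$.

If $2j$ elements are shattered, then some $j$ of them are contained in at least $2^j\ge j$ different draws.
A draw contains a given $j$-set with probability at most $(k/N)^j=(4g)^{-j}$.
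So the probability that some $2j$ elements are shattered is at most $(NF(4g)^{-j})^j$.
This is at most $1/2$, because
\[
NF(4g)^{-j}=\frac{k^28^k}{(4g)^{j-2}}\le\frac{k^28^k}{32^k}\le\frac12 .
\]
Thus both properties hold with positive probability.
\end{proof}

\begin{lemma}[\citealp{rakhlin12}, Proposition 1]\label{lem:sgd}
Let $F$ be $1$-strongly convex on a closed convex subset of a Hilbert space, with minimizer $w^*$.
Run projected SGD with step sizes $1/i$ and unbiased subgradients of norm at most $G_0$.
For $I\ge4$ and $\delta<1/e$, with probability at least $1-\delta$ the $I$-th iterate $w$ satisfies $\|w-w^*\|^2\le(624\ln(\ln(I)/\delta)+1)\,G_0^2/I$.
\end{lemma}

The last lemma uses the construction of \citet{dgjsv10}.

\begin{lemma}\label{lem:poly}
Let $\eps,\gamma\in(0,1/2]$.
There is $k=O(\gamma^{-1}\log(1/\eps))$ such that, for every $r\in\mathbb R$, some polynomial $p(\xi)=\sum_{j\le k}c_j\xi^j$ with $\sum_jc_j^2\le6^k$ satisfies the following on $[-1,1]$: $0\le p\le1$, $p(\xi)\le\eps/32$ for $\xi\ge r$, and $p(\xi)\ge1/2$ for $\xi\le r-\gamma$.
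\end{lemma}

\begin{proof}
Take the function that equals $0.9$ below $r-\gamma$, equals $0.1$ above $r$, and is linear in between.
By Jackson's theorem, a polynomial $p_0$ of degree $O(1/\gamma)$ approximates it within $0.1$ on $[-1,1]$.
Let $p(\xi)=\mathbb P(\mathrm{Bin}(\ell,p_0(\xi))\ge\ell/2)$, which is a polynomial of degree at most $\ell$ in $p_0(\xi)$.
Hoeffding's inequality gives the stated bounds on $p$ for $\ell=O(\log(1/\eps))$.
By the Bernstein--Walsh inequality, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the complex unit circle.
Parseval's identity then gives $\sum_jc_j^2\le(1+\sqrt2)^{2k}\le6^k$.
\end{proof}

\end{document}
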